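\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}

\title{Age-dependent risk preferences with uninsurable, market-independent income: optimal life-cycle strategies and closed-form bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lichtenstern, Shevchenko and Zagst (2019) solved the Black--Scholes life-cycle problem with age-dependent HARA preferences, floors for consumption and terminal wealth, and deterministic income. We extend their main theorem to any non-negative integrable income process that is independent of the market. No Markov property is required. We also allow bounded random floors and a credit limit, all independent of the market, and cone constraints on the portfolio. When initial wealth exceeds the worst-case floor, the optimal strategy is the limit of an explicit backward recursion and is a proportional portfolio insurance strategy in a single fund. Consumption lies between the deterministic-income rules for the worst-case and the expected floor, and the risky exposure has closed-form bounds as well. Income risk never raises the exposure at given wealth if relative risk aversion, measured on the surplus over the floors, is at least one at all ages and for terminal wealth. The constant one cannot be lowered. For the comparison at given consumption we find the exact condition on the range of risk aversion. With deterministic data and no constraints, the recursion returns the original formulas.
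\end{abstract}

\section{Introduction}\label{sec:intro}

A pension saver has to cover living expenses at all times and must reach retirement with a minimum amount of capital. Her attitude to risk changes as she ages. Building on Merton (1971), Steffensen (2011) and Aase (2017), Lichtenstern, Shevchenko and Zagst (2019), henceforth LSZ, combined these features and found the optimal strategy in closed form (their Theorem~11). Their investor knows her future income and may borrow against all of it. LSZ name uncertain income, unemployment and investment constraints as topics for further work. These frictions change the problem substantially. The market becomes incomplete, so one budget constraint no longer describes what can be financed. Moreover, age-dependent risk aversion removes the scaling property that is normally used to reduce the dimension.

The literature on such frictions is large. Borrowing constraints with spanned income are treated by He and Pag\`es (1993), El Karoui and Jeanblanc-Picqu\'e (1998) and Ferrari and Sch\"utz (2026). Duffie et al.\ (1997) and Bensoussan and Park (2023) study unspanned income through a Bellman equation in the ratio of wealth to income. Karatzas and \v{Z}itkovi\'c (2003) and Mostovyi and S\^irbu (2020) prove existence, uniqueness and duality in semimartingale markets, at a level of generality that gives no bounds for the portfolio. The effect of background risk on risk taking is studied in one or two periods by Kimball (1990, 1993), Gollier and Pratt (1996) and Elmendorf and Kimball (2000). The conditions found there can be lost when different utility functions are aggregated (Suen, 2018), and an age-dependent investor aggregates a continuum of them.

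Besides LSZ, the closest works are the following. Koo (1998) shows that uninsurable income and a liquidity constraint reduce consumption and risk taking. He assumes constant relative risk aversion, geometric Brownian income and an infinite horizon, and he allows correlation with the market, which we do not. In discrete time, Malamud and Trubowitz (2007) construct optimal consumption recursively in incomplete markets, and Muraviev (2011) derives estimates for power utility. Carroll, Tokuoka and Wu (2012) bracket consumption between the rules of a pessimist and an optimist. We know of no earlier bounds for the optimal portfolio that hold for general income dynamics and age-dependent risk aversion.

Our main result, Theorem~\ref{thm:main}, contains Theorem~11 of LSZ and covers every non-negative integrable income process independent of the market, together with a credit limit and cone constraints. Its contribution lies in the construction and structure of the optimizer, since existence is to be expected from the duality theory above. The optimizer is the limit of a recursion made of Gaussian integrals, conditional expectations and scalar inversions. It has the form found by LSZ, with a precautionary reserve added to the floor, and both controls obey closed-form bounds. The reserve is strictly positive as long as the discounted value of net liabilities is uncertain, which corrects Remark~13 of LSZ for independent income. Theorem~\ref{thm:sharp} examines the hypotheses on risk aversion. In particular, income risk can \emph{raise} the demand for stocks once relative risk aversion is allowed to fall below one.

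The method separates trading from the arrival of information. We let the investor learn about her income only at grid dates, so that she faces a complete market in between. Becherer (2003) uses an alternation of this kind for exponential utility. We then identify inequalities that survive both steps, in the spirit of Carroll and Kimball (1996). They do not depend on the mesh, and they provide the estimates needed to pass to the limit.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:solution} solves it. Section~\ref{sec:case} studies examples, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{The market, the income risk and the consumption-investment problem}\label{sec:model}

Fix $T<\infty$. We work on the product, with measure $\PP$, of two probability spaces. The first carries an $N$-dimensional Brownian motion $W$ with natural filtration $(\cF^W_t)$. The second is a standard Borel space with $\sigma$-algebra $\cG_T$ and an arbitrary filtration $(\cG_t)$ with $\cG_0$ trivial. It describes the investor's personal circumstances. Her information $(\cF_t)$ is the usual augmentation of $(\cF^W_t\otimes\cG_t)$. We also use the usual augmentation $(\cH_t)$ of $(\cF^W_t\otimes\cG_T)$.

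The market has constant interest rate $r$, drift vector $\mu$ and invertible volatility matrix $\sigma$. Put $\gamma=\sigma^{-1}(\mu-r\mathbf 1)$. The vector $h(t)$ of amounts held in the risky assets must lie in a closed convex cone $K$. For example, $K=\RR^N_+$ forbids short sales. As in Cvitani\'c and Karatzas (1992), let $\hat\gamma$ be the projection of $\gamma$ onto $\sigma'K$. We assume $\kappa:=\|\hat\gamma\|>0$ and set
\[
\psi=(\sigma')^{-1}\hat\gamma\in K,\qquad Z(t)=e^{-\hat\gamma'W(t)-\kappa^2t/2},\qquad d\Q=Z(T)\,d\PP,\qquad \hat W(t)=W(t)+\hat\gamma t .
\]
For $K=\RR^N$ we have $\psi=(\sigma\sigma')^{-1}(\mu-r\mathbf 1)$.

The personal data are as follows.
\begin{itemize}
\item The income rate $y\ge0$ is $(\cG_t)$-progressive, with $\E\int_0^Ty(t)\,dt<\infty$.
\item The consumption floor $\bar c\ge0$ is bounded and $(\cG_t)$-progressive. The terminal floor $F\ge0$ is bounded and $\cG_T$-measurable.
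\item The credit limit $L$ is $(\cG_t)$-adapted, right-continuous and bounded above, with $L(T)\le F$. The choice $L\equiv0$ forbids negative wealth, and $L\equiv-\infty$ imposes no limit.
\end{itemize}
A strategy is an $(\cF_t)$-progressive pair $(h,c)$ with $h\in K$, $c\ge\bar c$ and $\int_0^T(\|h\|^2+c)\,dt<\infty$ a.s. Its wealth satisfies
\[
dV=\big(rV+h'(\mu-r\mathbf 1)-c+y\big)\,dt+h'\sigma\,dW,\qquad V(0)=v_0 .
\]
It belongs to the admissible set $\Lambda$ if, a.s., $V(T)\ge F$ and, for all $t$,
\[
V(t)\ge L(t),\qquad V(t)+\int_t^Te^{-r(s-t)}y(s)\,ds\ge0 .
\]

The preferences are those of LSZ. The investor maximizes $\E[\int_0^TU_1(t,c(t))\,dt+U_2(V(T))]$, where
\[
U_1(t,c)=e^{-\beta t}a(t)\frac{1-b(t)}{b(t)}\Big(\frac{c-\bar c(t)}{1-b(t)}\Big)^{b(t)},\qquad
U_2(v)=e^{-\beta T}\hat a\,\frac{1-\hat b}{\hat b}\Big(\frac{v-F}{1-\hat b}\Big)^{\hat b}.
\]
Here $a>0$ and $b<1$ are deterministic and continuous on $[0,T]$, $\hat a>0$ and $\hat b<1$. We call $1-b(t)$ and $1-\hat b$ the relative risk aversions.

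We treat consumption and terminal wealth together. Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. For $t<T$ put
\[
\theta(t)=\frac1{1-b(t)},\qquad w(t)=\frac{e^{-rt}}{\theta(t)}\big(a(t)e^{(r-\beta)t}\big)^{\theta(t)},\qquad k(t)=e^{-rt}\big(c(t)-\bar c(t)\big).
\]
Define $\theta(T)$ and $w(T)$ in the same way from $\hat a$ and $\hat b$, and put $k(T)=e^{-rT}(V(T)-F)$. Up to an additive constant, the problem is
\begin{equation}\label{eq:problem}
\mathcal V(v_0)=\sup_{\Lambda}J(k),\qquad J(k)=\E\int u(t,k(t))\,\nu(dt),\qquad u(t,k)=\int_1^k\Big(\frac{w(t)}x\Big)^{1/\theta(t)}dx .
\end{equation}
This form also covers the logarithmic values $b(t)=0$ and $\hat b=0$. The inverse of $u_k(t,\cdot)$ is $I(t,z)=w(t)z^{-\theta(t)}$. We write $\lo(t)=\inf_{[t,T]}\theta$ and $\up(t)=\sup_{[t,T]}\theta$.

Next, define
\[
B(t)=\int_0^te^{-rs}(\bar c(s)-y(s))\,ds,\qquad \xi=B(T)+e^{-rT}F,\qquad M(t)=e^{-rt}V(t)+B(t).
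\]
The integrable variable $\xi$ is the discounted value of lifetime net liabilities. With $\varphi=e^{-rt}\sigma'h$,
\begin{equation}\label{eq:M}
dM=\varphi'\,d\hat W+\varphi'(\gamma-\hat\gamma)\,dt-k\,dt,\qquad k(T)=M(T)-\xi .
\end{equation}
We identify a strategy with $(\varphi,k)$. Put
\[
\Xi(t)=\xi\vee\sup_{s\in[t,T]}\big(e^{-rs}L(s)+B(s)\big),\qquad A(t)=\E[\xi\mid\cG_t],\qquad S(t)=\operatorname{ess\,sup}(\Xi(t)\mid\cG_t).
\]
Thus $S(t)$ is the smallest $\cG_t$-measurable variable that dominates $\Xi(t)$ a.s. It is non-increasing in $t$, and $S\ge A$. The single floor of LSZ now splits into an \emph{expected floor} and a \emph{worst-case floor},
\[
F^e(t)=e^{rt}(A(t)-B(t)),\qquad F^w(t)=e^{rt}(S(t)-B(t)).
\]

\begin{lemma}\label{lem:budget}
For every admissible strategy, $M+\int_0^\cdot k\,ds$ is a $\Q$-supermartingale for $(\cH_t)$, we have $\E_\Q\int k\,d\nu\le v_0-\E\xi$, and $M(t)\ge S(t)$ a.s.\ for each $t$. The family of all $u(\cdot,k)^+$ is uniformly integrable under $\PP\otimes\nu$. Conversely, every strategy with $M\ge\Xi$ is admissible.
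\end{lemma}

No admissible strategy exists if $v_0<F^w(0)$. We assume throughout that
\begin{equation}\label{eq:v0}
v_0>F^w(0)=S(0).
\end{equation}

\section{Solution: Separation of trading and information}\label{sec:solution}

We first describe the solution without income risk. We then solve a problem in which personal information arrives with a delay, and finally let the delay vanish.

\subsection{The problem without income risk}\label{sec:benchmark}

For functions of $z>0$, write
\[
D=-z\partial_z,\qquad P_s\phi(z)=\E_\Q\,\phi(zZ(s)),\qquad \cL=\tfrac12\kappa^2(D^2-D).
\]
The operator $P_s$ is a Gaussian convolution in $\log z$ with generator $\cL$. Define
\begin{gather*}
g(t,s,z)=P_{s-t}I(s,\cdot)(z)=w(s)z^{-\theta(s)}e^{\frac12\kappa^2\theta(s)(\theta(s)-1)(s-t)},\\
X^0(t,z)=\int_{[t,T]}g(t,s,z)\,\nu(ds),\qquad R^0(t,z)=DX^0(t,z)=\int_{[t,T]}\theta(s)g(t,s,z)\,\nu(ds).
\end{gather*}
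Let $m^0(t,\cdot)$ be the inverse of $X^0(t,\cdot)$. Both are decreasing convex bijections of $(0,\infty)$. Put
\[
C(t,x)=I(t,m^0(t,x)),\qquad \tau(t,x)=R^0(t,m^0(t,x)),\qquad C(t,0)=\tau(t,0)=0 .
\]
In this notation the solution of LSZ is the following rule. An investor whose wealth exceeds the floor by $e^{rt}x$ consumes $\bar c(t)+e^{rt}C(t,x)$ and holds $e^{rt}\tau(t,x)\psi$ in the risky assets.

Let $\alpha(t,z)$ and $\chi(t,z)$ be the mean and the variance of $\theta(s)$ under the probability on $[t,T]$ proportional to $\theta(s)g(t,s,z)\,\nu(ds)$. We shall need the condition
\begin{equation}\label{eq:star}
\up(t)+\lo(t)\le1+\sqrt{8\,\up(t)\lo(t)} .
\end{equation}

\begin{lemma}\label{lem:benchmark}
\begin{enumerate}
\item[(a)] We have $DR^0=\alpha R^0$ and $D\alpha=\chi$. At $z=m^0(t,x)$ we have $\tau_x=\alpha$ and $\tau\tau_{xx}=\chi$. For $t<T$,
\begin{equation}\label{eq:black}
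\tau_t+\tfrac12\kappa^2\tau^2\tau_{xx}+(\theta(t)-\tau_x)C=0 .
\end{equation}
\item[(b)] The function $f(t,z)=z/R^0(t,z)$ satisfies
\begin{equation}\label{eq:f}
f_z=\frac{1+\alpha}{R^0},\qquad zf_{zz}=\frac{\alpha(1+\alpha)-\chi}{R^0}.
\end{equation}
If \eqref{eq:star} holds at $t$, then $f(s,\cdot)$ is convex for all $s\in[t,T]$.
\item[(c)] Condition \eqref{eq:star} holds if $\up(t)\le1$, and also if $\up(t)/\lo(t)\le3+2\sqrt2$.
\end{enumerate}
\end{lemma}

The moment identities in (a) are familiar from risk sharing (Hara, Huang and Kuzmics, 2007), and \eqref{eq:black} is Black's equation for risk tolerance with a consumption term. Convexity of $f$ means that the indirect utility has decreasing absolute prudence in the sense of Kimball (1990).

\subsection{The problem with delayed information}\label{sec:delay}

Fix $n\ge1$ and let $t_j=jT2^{-n}$, $A_j=A(t_j)$ and $S_j=S(t_j)$. Write $\lfloor t\rfloor$ for the last grid point not after $t$. Let $\Lambda_n$ consist of the strategies that are progressive for the completed filtration $\cF^n_t=\cF^W_t\otimes\cG_{\lfloor t\rfloor}$ and satisfy $M\ge S_j$ on every interval $[t_j,t_{j+1}]$. By Lemma~\ref{lem:budget}, $\Lambda_n\subset\Lambda$.

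We define a random function $X(t,z)$ backwards in time, and denote the inverse of $X(t,\cdot)$ by $m(t,\cdot)$. Start from $X(T,z)=\xi+I(T,z)$. For $j=2^n-1,\dots,0$, put
\begin{equation}\label{eq:recursion}
\begin{aligned}
\bar m_j(x)&=\E[m(t_{j+1},x)\mid\cG_{t_j}], && x>S_j,\\
H_j(z)&=\inf\{x>S_j:\bar m_j(x)\le z\},&& z>0,\\
X(t,z)&=P_{t_{j+1}-t}H_j(z)+\int_t^{t_{j+1}}g(t,s,z)\,ds,\quad&& t\in[t_j,t_{j+1}).
\end{aligned}
\end{equation}
Conditional expectations are taken with a regular conditional distribution, and $P$ acts on $z$ only. The first two lines average marginal utility over the personal news. The third is the complete-market formula. Set
\[
R=DX,\qquad \Pi(t,z)=X(t,z)-A(\lfloor t\rfloor)-X^0(t,z).
\]

\begin{lemma}\label{lem:invariant}
The recursion is well defined. Almost surely, for every $t$ and with $t_j=\lfloor t\rfloor$, the $\cG_{t_j}$-measurable function $X(t,\cdot)$ is a $C^1$ bijection from $(0,\infty)$ onto $(S_j,\infty)$ with $R>0$. Moreover, for all $z$:
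\begin{enumerate}
\item[(i)] $0\le\Pi\le S_j-A_j$;
\item[(ii)] $\lo(t)(X-S_j)\le R\le R^0+\up(t)\Pi$;
\item[(iii)] $R\le R^0$ if \eqref{eq:star} holds at $t$;
\item[(iv)] $R\ge\tau(t,X-S_j)$ if $\theta$ is non-increasing on $[t,T]$.
\end{enumerate}
\end{lemma}

The strategy is built forwards from $M_n(0)=v_0$. For $t\in[t_j,t_{j+1})$, let
\begin{equation}\label{eq:forward}
Y_n(t)=m(t_j,M_n(t_j))\frac{Z(t)}{Z(t_j)},\qquad M_n(t)=X(t,Y_n(t)),\qquad \rho_n(t)=R(t,Y_n(t)),
\end{equation}
and set $M_n(t_{j+1})=H_j(Y_n(t_{j+1}-))$. Finally, put $Y_n(T)=m(T,M_n(T))$ and $k_n(t)=I(t,Y_n(t))$.

\begin{theorem}\label{thm:delay}
The strategy $(\rho_n\hat\gamma,k_n)$ is well defined, generates $M_n$ through \eqref{eq:M}, and maximizes $J$ over $\Lambda_n$.
\end{theorem}

\subsection{Removing the delay}\label{sec:limit}

For non-dyadic $t$, the variables $A(\lfloor t\rfloor)$ and $S(\lfloor t\rfloor)$ converge a.s.\ as $n\to\infty$, by martingale and monotone convergence. The maps $A,S:[0,T]\to L^1$ have one-sided limits, hence at most countably many discontinuities. For all but countably many $t$ the limits are therefore $A(t)$ and $S(t)$, and we use them as measurable versions.

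\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, including \eqref{eq:v0}, Problem~\eqref{eq:problem} has a unique solution $(h^\star,c^\star)$. The processes $Y_n$ and $\rho_n$ converge in measure to limits $Y\in(0,\infty)$ and $\rho\ge0$, the associated wealth processes converge uniformly in probability to the optimal wealth $V^\star$, and $J(k_n)\to\mathcal V(v_0)$. The solution is
\begin{align*}
c^\star(t)&=\bar c(t)+e^{rt}I(t,Y(t)),\\
h^\star(t)&=e^{rt}\rho(t)\,\psi,\\
V^\star(t)&=F^e(t)+e^{rt}\big(X^0(t,Y(t))+\Pi^\star(t)\big),
\end{align*}
where the last line defines the precautionary reserve $\Pi^\star$. Let $x^e=e^{-rt}(V^\star-F^e)$ and $x^w=e^{-rt}(V^\star-F^w)$ be the discounted cushions. For almost every $t$, the following statements hold a.s.
\begin{enumerate}
\item[(i)] We have $0\le\Pi^\star\le x^e-x^w$. Equivalently,
\[
C(t,x^w)\le e^{-rt}(c^\star-\bar c)\le C(t,x^e).
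\]
On $\{\PP(\xi\ne A(t)\mid\cG_t)>0\}$ we have $\Pi^\star>0$, so the upper bound for consumption is strict.
\item[(ii)] The exposure satisfies
\[
\lo(t)\,x^w\le\rho\le R^0(t,Y)+\up(t)\Pi^\star\le\up(t)\,x^e .
\]
\item[(iii)] If \eqref{eq:star} holds at $t$, in particular if $b\le0$ and $\hat b\le0$, then
\[
\rho\le R^0(t,Y)\le\tau(t,x^e)-\lo(t)\Pi^\star .
\]
\item[(iv)] If $\theta$ is non-increasing on $[t,T]$, then $\rho\ge\tau(t,x^w)$.
\end{enumerate}
\end{theorem}

By (ii) and the intermediate value theorem,
\[
h^\star(t)=\frac{V^\star(t)-\tilde F(t)}{1-\tilde b(t)}\,\psi
\quad\text{for some}\quad
\tilde F(t)\in[F^e(t),F^w(t)],\quad \frac1{1-\tilde b(t)}\in[\lo(t),\up(t)].
\]
The optimal policy is thus proportional portfolio insurance, with a state-dependent multiple and a state-dependent floor.

Part (iii) compares our investor with one who has neither income risk nor a credit limit. If the two have the same current consumption above the floor, the second has exposure $R^0(t,Y)$. If they have the same wealth and the same expected floor, the second has exposure $\tau(t,x^e)$. Under \eqref{eq:star}, our investor takes no more market risk in either comparison. Suppose that relative risk aversion is at least one and non-decreasing in age, with terminal wealth counted as the last age. Then both controls lie between the rules of LSZ for the two floors.

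\begin{remark}[Deterministic data]
Let $y,\bar c,F$ be deterministic and $L\equiv-\infty$. Then $A=S=\xi$, and \eqref{eq:recursion} gives $X=\xi+X^0$ for every $n$. Hence $Y=\lambda Z$ with $X^0(0,\lambda)=v_0-\xi$, $\rho=R^0(t,\lambda Z)$ and $\Pi^\star=0$. For $K=\RR^N$ this is Theorem~11 of LSZ, whose pricing kernel is $e^{-rt}Z(t)$. Their consumption account and terminal wealth account correspond to the parts of $\nu$ on $[0,T)$ and at $T$.
\end{remark}

\begin{remark}[Independent income]
Remark~13 of LSZ states that their formulas remain valid for stochastic income once discounted income is replaced by its conditional expectation. It includes income independent of the market. In that case the claim is false unless $\xi$ is constant. Indeed, it would give $k^\star(t)=I(t,\lambda Z(t))$, and the budget identity \eqref{eq:identity} at $t=0$ would yield $\xi=v_0-X^0(0,\lambda)$. Theorem~\ref{thm:main}(i) shows that the rule based on the expected floor prescribes too much consumption.
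\end{remark}

\section{Analysis of the optimal exposure: Two case studies}\label{sec:case}

\subsection{Recurrent unemployment}

Let employment follow a two-state Markov chain with job-loss rate $\lambda_0>0$ and job-finding rate $\lambda_1\ge0$. Income is $y_1(t)$ in work and $y_0(t)\le y_1(t)$ out of work. Let $y_0,y_1,\bar c,F$ be deterministic and $L\equiv0$. Put $\zeta_0(t,s)=\int_t^se^{-r(v-t)}(\bar c(v)-y_0(v))\,dv$. Then
\begin{align*}
F^w(t)&=\big(\zeta_0(t,T)+e^{-r(T-t)}F\big)\vee\max_{s\in[t,T]}\zeta_0(t,s),\\
F^e(t)&=\zeta_0(t,T)+e^{-r(T-t)}F-\int_t^Te^{-r(s-t)}(y_1(s)-y_0(s))\,\pi(t,s)\,ds,
\end{align*}
where
\[
\pi(t,s)=\frac{\lambda_1}{\lambda_0+\lambda_1}+\Big(\mathbf 1_{\{\text{employed at }t\}}-\frac{\lambda_1}{\lambda_0+\lambda_1}\Big)e^{-(\lambda_0+\lambda_1)(s-t)}.
\]
The bounds in terms of $x^e$ and $x^w$ are now explicit functions of age, wealth and employment status. The preferences fitted by LSZ, $b(t)=-4.9731e^{-0.0340t}$ and $\hat b=-0.9849$, satisfy \eqref{eq:star}. If $y_0<y_1$ and \eqref{eq:v0} holds, their rule for the expected floor therefore strictly overstates both consumption and exposure at almost every age.

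\subsection{An uncertain bonus}\label{sec:bonus}

A single piece of news is enough to test the hypotheses in (iii) and (iv). Let $b(t)\equiv b<\hat b$, and put $p=1/(1-b)$ and $q=1/(1-\hat b)$. Then $\lo(t)=p<q=\up(t)$ for $t<T$. Let $L\equiv-\infty$. All personal data are deterministic, except that a fair coin tossed at time $T/2$ decides whether the investor receives a bonus stream on $[T/2,T]$ with discounted value $2\varepsilon$. The filtration $(\cG_t)$ is trivial before $T/2$.

\begin{theorem}\label{thm:sharp}
Fix any market with $\kappa>0$ and any $v_0$ satisfying \eqref{eq:v0}. In this model each of the following inequalities holds on a set of positive $\PP\otimes dt$-measure.
\begin{enumerate}
\item[(a)] $\rho>R^0(t,Y)$, if $q+p>1+\sqrt{8pq}$ and $\varepsilon>0$ is small enough.
\item[(b)] $\rho>\tau(t,x^e)$, if $q>1+\sqrt{8p(1+q)}$, for a suitable $\varepsilon>0$ and a suitable continuous weight $a>0$.
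\item[(c)] $\rho<\tau(t,x^w)$, if $\varepsilon$ is large enough.
\end{enumerate}
\end{theorem}

By (a), condition \eqref{eq:star} is the exact condition on the pair $(\lo,\up)$ for the comparison at given consumption to hold for all profiles and incomes. The hypothesis of (b) holds for every $\hat b>0$ once $b$ is sufficiently negative. An example is $\hat b=2/3$ and $b<-7$. Among lower bounds on relative risk aversion, the value one is therefore the exact threshold for the comparison at given wealth. Part (c) shows that the monotonicity assumption in (iv) cannot be dropped.

\section{Conclusion}\label{sec:conclusion}

For income that is independent of the market, the portfolio insurance structure found by LSZ persists under uninsurable risk, credit limits and cone constraints. The optimal strategy is the limit of the recursion \eqref{eq:recursion}--\eqref{eq:forward}. The closed-form rule for the expected floor always bounds consumption from above, and under \eqref{eq:star} it bounds the exposure from above as well.

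Two questions are not settled here. The first is income that is correlated with the market, which creates a hedging demand. The second is the comparison at given wealth for ranges of risk aversion that satisfy neither \eqref{eq:star} nor the hypothesis of Theorem~\ref{thm:sharp}(b).

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aase, K.K. (2017). The investment horizon problem: a possible resolution. \emph{Stochastics} 89, 115--141.
\item Becherer, D. (2003). Rational hedging and valuation of integrated risks under constant absolute risk aversion. \emph{Insurance Math.\ Econom.} 33, 1--28.
\item Bensoussan, A., Park, S. (2023). Optimal consumption and investment with independent stochastic labor income. Manuscript, October 2023.
\item Carroll, C.D., Kimball, M.S. (1996). On the concavity of the consumption function. \emph{Econometrica} 64, 981--992.
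\item Carroll, C.D., Tokuoka, K., Wu, W. (2012). The method of moderation. Working paper.
\item Cvitani\'c, J., Karatzas, I. (1992). Convex duality in constrained portfolio optimization. \emph{Ann.\ Appl.\ Probab.} 2, 767--818.
\item Duffie, D., Fleming, W., Soner, H.M., Zariphopoulou, T. (1997). Hedging in incomplete markets with HARA utility. \emph{J.\ Econom.\ Dynam.\ Control} 21, 753--782.
\item El Karoui, N., Jeanblanc-Picqu\'e, M. (1998). Optimization of consumption with labor income. \emph{Finance Stoch.} 2, 409--440.
\item Elmendorf, D.W., Kimball, M.S. (2000). Taxation of labor income and the demand for risky assets. \emph{Internat.\ Econom.\ Rev.} 41, 801--832.
\item Ferrari, G., Sch\"utz, T.N. (2026). Optimal consumption and portfolio choice with no-borrowing constraint in the Kim--Omberg model: the complete market case. arXiv:2603.02820.
\item Gollier, C., Pratt, J.W. (1996). Risk vulnerability and the tempering effect of background risk. \emph{Econometrica} 64, 1109--1123.
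\item Hara, C., Huang, J., Kuzmics, C. (2007). Representative consumer's risk aversion and efficient risk-sharing rules. \emph{J.\ Econom.\ Theory} 137, 652--672.
\item He, H., Pag\`es, H. (1993). Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom.\ Theory} 3, 663--696.
\item Karatzas, I., \v{Z}itkovi\'c, G. (2003). Optimal consumption from investment and random endowment in incomplete semimartingale markets. \emph{Ann.\ Probab.} 31, 1821--1858.
\item Kimball, M.S. (1990). Precautionary saving in the small and in the large. \emph{Econometrica} 58, 53--73.
\item Kimball, M.S. (1993). Standard risk aversion. \emph{Econometrica} 61, 589--611.
\item Koo, H.K. (1998). Consumption and portfolio selection with labor income: a continuous time approach. \emph{Math.\ Finance} 8, 49--65.
\item Lichtenstern, A., Shevchenko, P.V., Zagst, R. (2019). Optimal life-cycle consumption and investment decisions under age-dependent risk preferences. arXiv:1908.09976. Statement numbers refer to this version.
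\item Malamud, S., Trubowitz, E. (2007). The structure of optimal consumption streams in general incomplete markets. \emph{Math.\ Financ.\ Econ.} 1, 129--161.
\item Merton, R.C. (1971). Optimum consumption and portfolio rules in a continuous-time model. \emph{J.\ Econom.\ Theory} 3, 373--413.
\item Mostovyi, O., S\^irbu, M. (2020). Optimal investment and consumption with labor income in incomplete markets. \emph{Ann.\ Appl.\ Probab.} 30, 747--787.
\item Muraviev, R. (2011). Additive habits with power utility: estimates, asymptotics and equilibrium. arXiv:1108.2889.
\item Steffensen, M. (2011). Optimal consumption and investment under time-varying relative risk aversion. \emph{J.\ Econom.\ Dynam.\ Control} 35, 659--667.
\item Suen, R.M.H. (2018). Standard risk aversion and efficient risk sharing. MPRA Paper 88881.
\item Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. \emph{SIAM J.\ Control Optim.} 49, 1916--1937.
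\end{list}}

\appendix
\section{Proofs}\label{app}

\subsection{The budget and the problem without income risk}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The vector $\gamma-\hat\gamma$ is orthogonal to $\hat\gamma$ and lies in the polar cone of $\sigma'K$. Hence $\varphi'(\gamma-\hat\gamma)\le0$, with equality for multiples of $\hat\gamma$. Since $\hat W$ is a $\Q$-Brownian motion for $(\cH_t)$, the process $M+\int_0^\cdot k\,ds$ is a local supermartingale. It is bounded below by the integrable, $\cH_0$-measurable variable $-\int_0^Te^{-rs}y\,ds$, so it is a supermartingale. This also gives the budget inequality.

For $s\ge t$ we have $M(t)\ge\E_\Q[M(s)\mid\cH_t]$. The variables $\xi$, $L(s)$ and $B(s)$ are $\cH_0$-measurable and $L$ is right-continuous, so $M(t)\ge\Xi(t)$. By continuity of $M$, the variable $M(t)$ has an $\cF^W_t\otimes\cG_t$-measurable version. For almost every Brownian path, its section is $\cG_t$-measurable and dominates $\Xi(t)$. It therefore dominates $S(t)$.

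For $\varepsilon>0$, concavity gives
\[
u(t,k)^+\le\varepsilon Z(t)k+u_k(t,1)\,I(t,\varepsilon Z(t)).
\]
The first term has integral at most $\varepsilon(v_0-\E\xi)$. The second is integrable and does not depend on the strategy. This proves uniform integrability. The converse follows from the definition of $\Xi$ and from $\bar c,F\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
(a) Since $Dg=\theta(s)g$, differentiation under the integral gives $DR^0=\alpha R^0$ and $D\alpha=\chi$. Under the change of variable $x=X^0(t,z)$, the operator $D$ becomes $\tau\partial_x$. This gives the formulas for $\tau_x$ and $\tau\tau_{xx}$. Also $(\partial_t+\cL)X^0=-I$ and $(\partial_t+\cL)R^0=-\theta I$. Applying $\partial_t+\cL$ to $R^0=\tau(t,X^0)$ yields \eqref{eq:black}.

(b) Formula \eqref{eq:f} follows from (a). Put $p=\lo(t)$ and $q=\up(t)$. At all times $s\ge t$, the variance satisfies $\chi\le(q-\alpha)(\alpha-p)$. Thus
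\begin{equation}\label{eq:quadratic}
\alpha(1+\alpha)-\chi\ge2\alpha^2-(p+q-1)\alpha+pq .
\end{equation}
The right side is non-negative for all $\alpha>0$ if and only if $p+q-1\le\sqrt{8pq}$.

(c) If $q\le1$, use $p\le\sqrt{8pq}$. If $q/p\le(1+\sqrt2)^2$, then $p+q\le\sqrt{8pq}$.
\end{proof}

\subsection{The problem with delayed information}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Fix $t_*\in[0,T]$ and put $p=\lo(t_*)$ and $q=\up(t_*)$. We prove the assertions for all $t\ge t_*$ by backward induction, with the constants $p,q$ in (ii) and with the hypotheses of (iii) and (iv) imposed at $t_*$. The choice $t_*=0$ gives well-posedness, and the choice $t_*=t$ gives the stated bounds.

The upper bound in (ii) needs a stronger induction hypothesis. Define
\[
\Phi_t(\zeta;x,z)=q\zeta\big(x-X^0(t,\zeta)\big)+zR^0(t,\zeta)+(z-\zeta)\big(qR^0-DR^0\big)(t,\zeta).
\]
This function is affine in $(x,z)$. It is increasing in $z$, because $DR^0\le qR^0$. We shall show
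\begin{equation}\label{eq:strong}
zR(t,z)\le\Phi_t\big(\zeta;X(t,z)-A(\lfloor t\rfloor),z\big)\qquad\text{for all }z,\zeta>0 .
\end{equation}
For $\zeta=z$ this is $R\le R^0+q\Pi$.

\emph{Step 1: powers.} Inequality \eqref{eq:strong} is linear in the pair of functions $(X-A,X^0)$. Suppose that both equal $\phi(z)=z^{-\vartheta}$ with $0<\vartheta\le q$. Then the right side minus the left side is
\[
-\vartheta(z-\zeta)\big(\phi(z)-\phi(\zeta)\big)+(q-\vartheta)\zeta\big[\phi(z)-\phi(\zeta)-\phi'(\zeta)(z-\zeta)\big].
\]
This is non-negative, since $\phi$ is decreasing and convex. As $A(T)=S(T)=\xi$, all assertions hold at $t=T$.

\emph{Step 2: information.} Assume the assertions at $t_{j+1}>t_*$. In this step we omit the time argument $t_{j+1}$ and write $\E_j$ for the conditional expectation given $\cG_{t_j}$. Let $x>S_j\ge S_{j+1}$. At $z=m(x)$ we have $R=-m(x)/m'(x)$. Therefore (i) and (ii) imply
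\begin{equation}\label{eq:mbounds}
m^0(x-A_{j+1})\le m(x)\le m^0(x-S_j),\qquad 0<-m'(x)\le\frac{m(x)}{p(x-S_j)} .
\end{equation}
By dominated convergence, $\bar m_j$ is finite and $C^1$ on $(S_j,\infty)$, with $\bar m_j'=\E_jm'<0$ and $\bar m_j(\infty)=0$. Put $\bar z_j=\bar m_j(S_j+)\in(0,\infty]$. Then $H_j$ is the inverse of $\bar m_j$ on $(0,\bar z_j)$ and equals $S_j$ on $[\bar z_j,\infty)$. It is continuous, monotone and $C^1$ off $\bar z_j$, hence locally absolutely continuous. Statements about $DH_j$ below refer to $z\ne\bar z_j$.

Jensen's inequality gives $m^0(x-A_j)\le\bar m_j(x)\le m^0(x-S_j)$. The last inequality in \eqref{eq:mbounds} is linear in $m$ and so passes to $\bar m_j$. Consequently
\begin{equation}\label{eq:H1}
A_j+X^0\le H_j\le S_j+X^0,\qquad DH_j\ge p(H_j-S_j).
\end{equation}
Next, \eqref{eq:strong} reads $m^2/(-m')\le\Phi(\zeta;x-A_{j+1},m)$. Since $\Phi$ is affine, the Cauchy--Schwarz inequality yields
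\[
\frac{\bar m_j^2}{-\bar m_j'}\le\E_j\frac{m^2}{-m'}\le\Phi(\zeta;x-A_j,\bar m_j).
\]
For $z<\bar z_j$, this says that
\begin{equation}\label{eq:H2}
z\,DH_j(z)\le\Phi(\zeta;H_j(z)-A_j,z).
\end{equation}
If $\bar z_j<\infty$, letting $z\uparrow\bar z_j$ shows $\Phi(\zeta;S_j-A_j,\bar z_j)\ge0$. As $\Phi$ increases in $z$, \eqref{eq:H2} also holds for $z>\bar z_j$, where its left side is zero.

In case (iii), the induction hypothesis reads $-m'\ge f(m)$, and $f$ is convex by Lemma~\ref{lem:benchmark}. Jensen's inequality gives $-\bar m_j'\ge f(\bar m_j)$, so
\begin{equation}\label{eq:H3}
DH_j\le R^0 .
\end{equation}
In case (iv), monotonicity of $\tau$ gives $-m'\le m/\tau(x-S_{j+1})\le m/\tau(x-S_j)$. Taking $\E_j$, we obtain
\begin{equation}\label{eq:H4}
DH_j\ge\tau(H_j-S_j).
\end{equation}

\emph{Step 3: trading.} Let $t\in[t_j\vee t_*,t_{j+1})$. By \eqref{eq:H1} and by \eqref{eq:H2} with $\zeta=z$, the functions $H_j$ and $DH_j$ have at most power growth. So $P_sH_j$ is smooth for $s>0$, and $DP_sH_j=P_sDH_j\ge0$. The integral term in \eqref{eq:recursion} then gives $X>S_j$ and $R>0$. Also
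\[
X^0(t,\cdot)=P_{t_{j+1}-t}X^0(t_{j+1},\cdot)+\int_t^{t_{j+1}}g(t,s,\cdot)\,ds .
\]
Positivity of $P$, together with \eqref{eq:H1} and \eqref{eq:H3}, gives (i), the lower bound in (ii), and (iii). By (i), the range of $X(t,\cdot)$ is $(S_j,\infty)$.

To obtain \eqref{eq:strong}, put $Z=Z(t_{j+1}-t)$. Apply \eqref{eq:H2} at $(zZ,\zeta Z)$, divide by $Z$, and integrate over the $\Q$-law of $Z$. This gives the inequality for the pair
\[
\big(P_{t_{j+1}-t}H_j-A_j,\ P_{t_{j+1}-t}X^0(t_{j+1},\cdot)\big).
\]
By Step~1 and linearity, it is preserved when $\int_t^{t_{j+1}}g\,ds$ is added to both functions.

\emph{Step 4: assertion (iv).} We use a comparison argument for \eqref{eq:black}; see Xia (2011) for this technique without consumption or income. On the current interval, $(\partial_t+\cL)X=-I$ and $(\partial_t+\cL)R=-\theta I$. Put $\mathcal E=\tau(t,X-S_j)-R$. By \eqref{eq:black},
\[
(\partial_t+\cL)\mathcal E=(I-C)(\theta(t)-\tau_x)-\tfrac12\kappa^2\tau_{xx}(\tau+R)\,\mathcal E ,
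\]
where $C$, $\tau$ and the derivatives of $\tau$ are evaluated at $(t,X-S_j)$. We have $I\ge C$ by (i), and $\theta(t)=\up(t)\ge\tau_x$. Where $\mathcal E>0$ we have $R<\tau$, and $0\le\tau\tau_{xx}\le q^2$ everywhere. Hence $(\partial_t+\cL)\mathcal E\ge-\kappa^2q^2\mathcal E$ on $\{\mathcal E>0\}$.

Fix the personal scenario and put $z_s=zZ(s)/Z(t)$. By Tanaka's formula, $e^{\kappa^2q^2s}\mathcal E(s,z_s)^+$ is a local $\Q$-submartingale on $[t,t_{j+1})$. It is dominated by a constant multiple of $\sup_sX^0(s,z_s)$, which is integrable. Almost surely $z_{t_{j+1}}\ne\bar z_j$, so $(X,R)(s,z_s)$ tends to $(H_j,DH_j)(z_{t_{j+1}})$ as $s\uparrow t_{j+1}$. By \eqref{eq:H4}, the submartingale tends to zero. Therefore $\mathcal E(t,z)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
We omit the index $n$. Suppose that $M(t_j)>S_j$, which is true for $j=0$. It\^o's formula gives $dM=\rho\,\hat\gamma'd\hat W-k\,dt$ on $[t_j,t_{j+1})$. The process $\rho$ is pathwise bounded there by Lemma~\ref{lem:invariant}(i) and (ii). Moreover, $M$ is continuous on $[t_j,t_{j+1}]$ and satisfies $M\ge S_j$.

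Set $m(t_{j+1},S_{j+1})=\infty$. By monotone convergence, $\E[m(t_{j+1},S_j)\mid\cG_{t_j}]=\bar z_j$. The variable $M(t_{j+1})$ is $\cF^W_T\otimes\cG_{t_j}$-measurable, so independence and the definition of $H_j$ give
\begin{equation}\label{eq:euler}
\E\big[Y(t_{j+1})\mid\cF^W_T\otimes\cG_{t_j}\big]=Y(t_{j+1}-)\wedge\bar z_j .
\end{equation}
In particular $Y(t_{j+1})<\infty$, that is, $M(t_{j+1})>S_{j+1}$ a.s. The construction can thus be continued, and it defines an element of $\Lambda_n$.

Let $(\tilde\varphi,\tilde k)\in\Lambda_n$ satisfy $J(\tilde k)>-\infty$. Put $\Delta_j=\tilde M(t_j)-M(t_j)$ and
\[
d_j=\E\Big[\int_{[t_j,T]}\big(u(s,\tilde k)-u(s,k)\big)\,\nu(ds)\Bigm|\cF^n_{t_j}\Big].
\]
The integrand has an integrable negative part, by Lemma~\ref{lem:budget}. We claim that $d_j\le Y(t_j)\Delta_j$. For $t_j=T$ this follows from concavity, since $u_k(s,k(s))=Y(s)$.

Assume the claim for $j+1$. The variable $\Delta_{j+1}$ is $\cF^W_T\otimes\cG_{t_j}$-measurable. On $\{Y(t_{j+1}-)>\bar z_j\}$ we have $M(t_{j+1})=S_j$, and hence $\Delta_{j+1}\ge0$. So \eqref{eq:euler} gives
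\[
\E[d_{j+1}\mid\cF^W_T\otimes\cG_{t_j}]\le Y(t_{j+1}-)\Delta_{j+1}.
\]
Concavity and Bayes' rule now yield
\[
d_j\le Y(t_j)\,\E_\Q\Big[\int_{t_j}^{t_{j+1}}(\tilde k-k)\,ds+\Delta_{j+1}\Bigm|\cF^n_{t_j}\Big]\le Y(t_j)\Delta_j .
\]
The last step uses Lemma~\ref{lem:budget} for $\tilde M$. For $M$ it uses the equality $M(t_j)=\E_\Q[\int_{t_j}^{t_{j+1}}k\,ds+M(t_{j+1})\mid\cF^n_{t_j}]$, which is the third line of \eqref{eq:recursion}. Since $\Delta_0=0$, we conclude that $J(\tilde k)\le J(k)$.
\end{proof}

\subsection{Removing the delay}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: convergence of the values.} The strategy with $\varphi=0$ and $k=(v_0-S(0))/(2T)$ on $[0,T)$ lies in every $\Lambda_n$ and has finite utility. Together with Lemma~\ref{lem:budget}, this shows that $\mathcal V(v_0)$ and all $J(k_n)$ are finite.

Take $(\varphi,k)\in\Lambda$ with $J(k)>-\infty$, and mix it with a small proportion of this riskless strategy. By concavity and Lemma~\ref{lem:budget}, at an arbitrarily small loss of utility we may assume that, for some $\eta>0$,
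\[
k\ge\eta/T\ \text{ on }[0,T),\qquad M(t)\ge S(t)+3\eta\ \text{ a.s.\ for each }t .
\]
Let $\delta=T2^{-n}$. Use the controls $(0,\eta/T)$ on $[0,\delta)$ and $(\varphi,k)(t-\delta)$ on $[\delta,T)$. They are $(\cF^n_t)$-progressive, because $t-\delta<\lfloor t\rfloor$. Translation is continuous in $L^1(dt)$ and $L^2(dt)$, so the resulting process $\tilde M_n$ tends to $M$ uniformly in probability.

Switch to $(0,\eta/T)$ at the first time $\varsigma_n$ at which $\tilde M_n(t)\le S(\lfloor t\rfloor)+2\eta$. Since $\tilde M_n$ is continuous and $S(\lfloor\cdot\rfloor)$ is non-increasing, the modified process is at least $S_j+\eta$ on each $[t_j,t_{j+1}]$. The modified strategy therefore lies in $\Lambda_n$, and its surplus $\tilde k_n$ is at least $\min(\eta,\eta/T)$. Furthermore,
\[
\tilde M_n(t)-S(\lfloor t\rfloor)\ge3\eta-|\tilde M_n(t)-M(t)|-|M(t)-M(\lfloor t\rfloor)| ,
\]
so $\PP(\varsigma_n<T)\to0$. Thus $\tilde k_n\to k$ in $\PP\otimes\nu$-measure. Fatou's lemma gives $\liminf J(\tilde k_n)\ge J(k)$. By Theorem~\ref{thm:delay}, $J(k_n)\to\mathcal V(v_0)$.

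\emph{Step 2: convergence of consumption.} The set $\Lambda$ is convex, so Step~1 implies
\[
\E\int\Big[u\Big(t,\frac{k_n+k_l}2\Big)-\frac{u(t,k_n)+u(t,k_l)}2\Big]d\nu\to0\qquad(n,l\to\infty).
\]
The integrand is non-negative. On bounded sets of $k$, the function $-u_{kk}$ is bounded away from zero uniformly in $t$. By the budget inequality, $(k_n)$ is bounded in measure. Hence $(k_n)$ is Cauchy in $\PP\otimes\nu$-measure, and we call its limit $k^\star$. Uniform integrability of $u(\cdot,k_n)^+$ and Fatou's lemma give $J(k^\star)\ge\mathcal V(v_0)$.

By \eqref{eq:euler}, for $s\ge t$,
\begin{equation}\label{eq:super}
\E\big[Y_n(s)\mid\cF^W_T\otimes\cG_{\lfloor t\rfloor}\big]\le Y_n(t)\frac{Z(s)}{Z(t)} .
\end{equation}
In particular $\E Y_n(s)\le Y_n(0)\le m^0(0,v_0-S(0))$. By Fatou's lemma, the limit $Y=u_k(\cdot,k^\star)$ of $Y_n$ is finite a.e. It is positive because $k^\star$ is finite.

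\emph{Step 3: convergence of the portfolios.} Put $\Gamma_n=\int_0^\cdot\rho_n\hat\gamma'\,d\hat W$. Let $\Omega_\ell\in\cH_0$ be the event that $|A(t)|\le\ell$ at all grid points of all grids. By Doob's inequality, $\PP(\Omega_\ell)\to1$ as $\ell\to\infty$. On $\Omega_\ell$, the cushion $x_n=M_n-A(\lfloor\cdot\rfloor)$ satisfies, by Lemma~\ref{lem:invariant},
\[
0<x_n\le v_0+\ell+\Gamma_n,\qquad 0\le\rho_n\le\up(0)\,x_n,\qquad k_n\le C(t,x_n).
\]
After localization, the Burkholder--Davis--Gundy and Gronwall inequalities bound every $\Q$-moment of $\mathbf 1_{\Omega_\ell}\sup_t|\Gamma_n(t)|$ uniformly in $n$. The function $C$ grows at most polynomially in $x$, uniformly in $t$, because $X^0(t,z)$ is at least a positive constant times $z^{-\theta(T)}$. So $\mathbf 1_{\Omega_\ell}k_n$ is bounded in $L^4(\Q\otimes\nu)$, and hence converges in $L^2(\Q\otimes\nu)$.

Now $\Gamma_n(T)=\int k_n\,d\nu+\xi-v_0$. By It\^o's isometry, $\mathbf 1_{\Omega_\ell}\rho_n$ converges in $L^2(\Q\otimes dt)$ for every $\ell$. Therefore $\rho_n$ converges in measure to an $(\cF_t)$-progressive process $\rho\ge0$ with $\int_0^T\rho^2dt<\infty$. Also, $M_n$ converges uniformly in probability to the process $M^\star$ generated by $(\rho\hat\gamma,k^\star)$. The relations $M_n\ge\Xi$ and $k_n(T)=M_n(T)-\xi$ pass to the limit. The limit strategy is thus admissible and, by Step~2, optimal.

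On each $\Omega_\ell$, the process $M^\star+\int_0^\cdot k^\star ds$ is a $\Q$-martingale for $(\cH_t)$. This gives
\begin{equation}\label{eq:identity}
M^\star(t)-\xi=\E_\Q\Big[\int_{[t,T]}k^\star\,d\nu\Bigm|\cH_t\Big].
\end{equation}

\emph{Step 4: uniqueness.} By strict concavity, any other optimal strategy $(\varphi,k)$ has $k=k^\star$ $\PP\otimes\nu$-a.e. Then $\mathbf 1_{\Omega_\ell}(M-M^\star)$ is a supermartingale that vanishes at $0$ and at $T$. It is therefore zero, and its quadratic variation gives $\varphi=\rho\hat\gamma$.

\emph{Step 5: the bounds.} Choose a subsequence along which $Y_n$ converges $\PP\otimes\nu$-a.e., $\rho_n$ converges a.e., and $M_n$ converges uniformly a.s. For almost every $t$, the variable $\Pi_n(t):=x_n(t)-X^0(t,Y_n(t))$ then converges a.s.\ to $\Pi^\star(t)$. The inequalities of Lemma~\ref{lem:invariant} pass to the limit.

The two forms of (i) are equivalent because both say $x^w\le X^0(t,Y)\le x^e$. The last inequality in (ii) follows from $R^0\le\up(t)X^0$. The last inequality in (iii) follows from $R^0(t,Y)=\tau(t,x^e-\Pi^\star)$ and $\tau_x\ge\lo(t)$.

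\emph{Step 6: strictness.} Fix a time $t$ as in Step~5. For $s\ge t$, put $\bar Y_n(s)=Y_n(t)Z(s)/Z(t)$ and
\[
G_n(s)=I(s,Y_n(s))-I(s,\bar Y_n(s))-I_z(s,\bar Y_n(s))\big(Y_n(s)-\bar Y_n(s)\big)\ge0 .
\]
Inequality \eqref{eq:super} also holds under $\Q$, and $I_z<0$. With Lemma~\ref{lem:budget}, we obtain
\[
x_n(t)\ge\E_\Q\Big[\int_{[t,T]}k_n\,d\nu\Bigm|\cF^n_t\Big]\ge X^0(t,Y_n(t))+\E_\Q\Big[\int_{[t,T]}G_n\,d\nu\Bigm|\cF^n_t\Big].
\]
Hence $\E_\Q[\mathbf 1_{\{\Pi_n(t)<\varepsilon\}}\int_{[t,T]}G_n\,d\nu]\le\varepsilon$ for every $\varepsilon>0$. Apply Fatou's lemma and then let $\varepsilon\downarrow0$. By strict convexity of $I$, on the event $\{\Pi^\star(t)=0\}$ we have $Y(s)=Y(t)Z(s)/Z(t)$ for $\nu$-a.e.\ $s\ge t$.

On this event, \eqref{eq:identity} gives $M^\star(t)-\xi=X^0(t,Y(t))=M^\star(t)-A(t)$, so $\xi=A(t)$. The event belongs to the completion of $\cF^W_t\otimes\cG_t$. By independence, $\PP(\xi\ne A(t)\mid\cG_t)=0$ on it.
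\end{proof}

\subsection{The uncertain bonus}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Before $T/2$ we have $S\equiv S_0$, which does not depend on $\varepsilon$, and $A\equiv S_0-\varepsilon$. No information arrives at any other date, so \eqref{eq:recursion} and \eqref{eq:forward} do not depend on $n\ge1$. They therefore describe the optimal strategy itself. Let $H$ be the inverse of
\[
x\mapsto\tfrac12\big[m^0(T/2,x-S_0)+m^0(T/2,x-S_0+2\varepsilon)\big],
\]
and put $\Pi_\circ=H-(S_0-\varepsilon)-X^0(T/2,\cdot)$. For $t<T/2$,
\[
\Pi(t,\cdot)=P_{T/2-t}\Pi_\circ,\qquad R=R^0+D\Pi,\qquad Y(t)=Y(0)Z(t),\qquad\rho(t)=R(t,Y(t)).
\]
These functions of $(t,z)$ are continuous, and $Y(t)$ has full support for $0<t<T/2$. It is thus enough to verify each inequality at one point $(t,z)$ with $0<t<T/2$.

Omitting the argument $T/2$, the function $\Pi_\circ$ solves
\[
m^0(X^0+\Pi_\circ-\varepsilon)+m^0(X^0+\Pi_\circ+\varepsilon)=2z .
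\]
By the implicit function theorem, it is smooth in $(z,\varepsilon)$ near $\varepsilon=0$ and even in $\varepsilon$. Since $m^0_x=-f(m^0)$, we have $-m^0_{xx}/m^0_x=f_z(m^0)$. Hence $\Pi_\circ=\frac12\varepsilon^2f_z+O(\varepsilon^4)$, locally in $C^1$. Here $\theta$ takes only the values $p$ and $q$, so $\chi=(q-\alpha)(\alpha-p)$. By \eqref{eq:f},
\begin{equation}\label{eq:ratio}
\lim_{\varepsilon\downarrow0}\frac{D\Pi_\circ(z)}{\Pi_\circ(z)}=\frac{(q-\alpha)(\alpha-p)}{1+\alpha}-\alpha,\qquad\alpha=\alpha(T/2,z).
\end{equation}
As $z$ varies, $\alpha$ takes every value in $(p,q)$.

(a) By \eqref{eq:quadratic}, which is now an equality, the hypothesis makes the right side of \eqref{eq:ratio} positive for some $\alpha>0$. Such an $\alpha$ necessarily lies in $(p,q)$. Take the corresponding $z$ and a small $\varepsilon$. Then $D\Pi(t,z)>0$ for $t$ close to $T/2$, that is, $R>R^0$.

(b) The right side of \eqref{eq:ratio} exceeds $p$ if and only if
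\[
2\alpha^2-(q-1)\alpha+p(1+q)<0 .
\]
Under the hypothesis this holds at $\alpha=(q-1)/4$, which then lies in $(p,q)$. Starting from any weight $a$, we can therefore choose $z$, $\varepsilon$, $t\in(0,T/2)$ and $p_1>p$ such that $D\Pi(t,z)>p_1\Pi(t,z)>0$.

Now add to $a$ a large continuous bump supported in $(t,T/2)$. This leaves $\Pi(t,\cdot)$ unchanged. In the representation $X^0(t,\zeta)=c_1\zeta^{-p}+c_2\zeta^{-q}$, it leaves $c_2$ unchanged and makes $c_1$ as large as we wish. As $c_1\to\infty$, the point $z_1=m^0(t,X^0(t,z)+\Pi(t,z))$ tends to $z$, and so $\alpha(t,z_1)\to p$. By convexity of $\tau$, for large $c_1$ we have, at $(t,z)$,
\[
\tau(t,X^0+\Pi)\le R^0+\alpha(t,z_1)\Pi<R^0+p_1\Pi<R .
\]

(c) Fix $t\in(0,T/2)$ and $z>0$. Write $X^0(t,z)=(c_0+c_1)z^{-p}+c_2z^{-q}$, where $c_0,c_1,c_2>0$ now denote the contributions of $[t,T/2)$, $[T/2,T)$ and $\{T\}$. As $\varepsilon\to\infty$, $H(\zeta)-S_0$ tends to $X^0(T/2,2\zeta)$ and stays between $0$ and $X^0(T/2,\zeta)$. Apply dominated convergence to the Gaussian kernel and to its derivative. This gives
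\[
X-S_0\to x:=c_0z^{-p}+c_1(2z)^{-p}+c_2(2z)^{-q},\qquad R\to px+(q-p)c_2(2z)^{-q}.
\]
Since $x>X^0(t,2z)$, we have $m^0(t,x)<2z$. Therefore $\tau(t,x)=px+(q-p)c_2\,m^0(t,x)^{-q}$ strictly exceeds the limit of $R$. Thus $R<\tau(t,X-S_0)$ for all large $\varepsilon$.
\end{proof}

\end{document}
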